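\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\tth}{\tilde\theta}
\newcommand{\ta}{\tilde a}

\title{\textbf{The Nonlinear Heavy Chain PDE:\\ Exact Controllability Between Arbitrary Smooth States\\ in Three Dimensions, in Any Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an inextensible, perfectly flexible chain in three-dimensional space, free at one end and driven by a force vector at the other. No small-angle approximation is made, and self-contact is not modeled. We prove that any smooth shape and velocity can be steered exactly to any other, in any prescribed time, by a smooth open-loop force on which no bound is imposed. The motion is smooth, and the tension is positive except at the free end. The proof has three parts. A growing pull is equivalent, under a change of time, to uniform damping of any strength. In the strongly damped chain, a rapid whirling of the driven end creates a narrow corner, which can be made to travel along any curve and gather it into a rotating logarithmic spiral. The chain is then paid out nearly straight, and the remaining error is removed by a local flatness theorem for the nonlinear equation.
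\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem and literature}

A chain of unit length and unit density is held at one end and has no load at the other. Let $X(x,t)\in\R^3$ be the position of the point at arclength $x$ from the free end, and $\tau(x,t)$ the tension. With gravity normalized,
\begin{equation}\label{eq:plant}
X_{tt}=(\tau X_x)_x-e_3,\qquad |X_x|=1,\qquad x\in(0,1),
\end{equation}
and the input is the force $F(t)\in\R^3$ exerted by the support,
\begin{equation}\label{eq:bc}
\tau(0,t)=0,\qquad (\tau X_x)(1,t)=F(t).
\end{equation}
The tension is an unknown, the multiplier of the constraint. We ask which states can be joined by a motion of \eqref{eq:plant}--\eqref{eq:bc}, and how quickly.

The control theory of the chain has dealt with approximations of this model. Murray \cite{Murray} showed that a chain of finitely many links is differentially flat, and Rouchon \cite{Rouchon} discusses the passage to the continuum. Linearization about the hanging rest state gives $u_{tt}=(xu_x)_x$. For that equation Petit and Rouchon \cite{PetitRouchon} express every motion through the motion of the free end. Their transfers last longer than $4$, the time a wave needs to descend the chain and return.

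Our starting point is the work of Krstic \cite{Krstic} on the same linear equation. He views it as the radial wave equation on a disk, and finds a backstepping feedback under which it is equivalent to a chain damped along its whole length at a prescribed rate. We look for counterparts of both facts in the exact model. The damping is obtained below by a different mechanism, which is not restricted to small amplitudes.

For \eqref{eq:plant} itself the theory of smooth solutions is local in time. Reeken \cite{Reeken} treated an infinite chain near the vertical, Preston \cite{Preston} a finite chain without gravity, and Iguchi and Takayama \cite{IguchiTakayama} the hanging chain, whose weighted Sobolev spaces they describe by a lift to radial functions. Smooth solutions are not expected to persist. In the computations of \cite{TZN} loops close into kinks, and \cite{Preston} points to the same mechanism for a whip. Generalized solutions of the overdamped falling chain were constructed by Shi and Vorotnikov \cite{ShiVorotnikov}. We know of no published controllability theorem for \eqref{eq:plant}. The obstacle to a global one is that a loop far from the support may close before a wave sent to open it arrives.

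Three ideas are borrowed from elsewhere. Making a given velocity negligible by a scaling of time, and concluding by reversibility, is part of Coron's method for the Euler equations \cite{Coron}. Exchanging space and time is a standard route to the controllability of one-dimensional waves \cite{LiRao}. And it is known from aerial towing that the far end of a cable led around a circle can remain close to the axis \cite{SkopChoo}.

\subsection{Idea of our design}

The tension obeys an elliptic equation, so a pull is felt along the whole chain at once. Suppose the pull grows, and measure time by a clock that speeds up with the waves. On that clock the chain is uniformly damped, at a rate set by the growth. For strong damping it follows the overdamped equation $X_\sigma=(\tau X_x)_x$, that of a thread dragged through a viscous fluid.

Dragging alone should not be expected to straighten the chain, since it tightens loops. We whirl the support instead. The overdamped equation has a steadily rotating solution that runs along the axis, turns through a corner, and opens into a flat logarithmic spiral. At angular speed $\rho^{-2}$ the corner has width $\rho$, and the whirling is exponentially small below it. The spiral thus acts as a spool. We show that its corner can follow any smooth overdamped motion of the lower part, at any speed along the chain. So the chain can be wound up before a loop has had time to close, and paid out again nearly straight.

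A nearly straight chain is made exactly straight by prescribing the acceleration of its free end and solving the equation from that end toward the support. The desired final state is reached by running such a motion backward.

\subsection{Contributions}

\begin{enumerate}
\item \emph{The chain in $\R^3$ is exactly controllable between arbitrary smooth states, in arbitrary time} (Theorem \ref{thm:main}). There is no smallness condition and no geometric condition on the shapes, and the chain stays taut. All three components of the force are used, and they are not bounded a priori.

\item \emph{Distributed damping of any strength is produced in the nonlinear chain from the boundary} (Lemma \ref{lem:damping}). The equivalence is exact, and it is a change of the time variable.

\item \emph{Every smooth shape is brought close to straight by a smooth motion of the overdamped chain} (Theorem \ref{thm:spool}). This is the main construction. It rests on the surjectivity of the linearization about the whirl, which leaves the path of the corner free at every order of an expansion in $\rho$.

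\item \emph{The nonlinear chain is flat near its straight motions} (Proposition \ref{prop:flat}). Small accelerations of the free end parameterize its motions, with a finite advance and delay. This is a nonlinear form of the result of \cite{PetitRouchon}.
\end{enumerate}

\section{Tangent variables and damping}\label{sec:vars}

\begin{definition}
A \emph{state} is a pair $(X^0,X^1)\in C^\infty([0,1];\R^3)^2$, position and velocity, with $|X^0_x|=1$ and $X^0_x\cdot X^1_x=0$. A \emph{taut motion} is a $C^\infty$ solution of \eqref{eq:plant}--\eqref{eq:bc} on $[0,1]\times[0,T]$ for which $\tau/x$ is positive, up to and including $x=0$.
\end{definition}

We use the unit tangent, the reduced tension and the center of mass,
\begin{equation}
\theta=X_x,\qquad a=\tau/x,\qquad G=\int_0^1X\,dx .
\end{equation}
A function of $x$ is identified with a radial function of $y\in\R^4$ through $r=|y|=2\sqrt x$. By Whitney's theorem \cite{Whitney}, smoothness in $x$ and in $y$ are equivalent, and the $C^{2k}$ norm in $y$ controls the $C^k$ norm in $x$. The reason for four dimensions is the identity
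\begin{equation}
(xf)_{xx}=f_{rr}+\tfrac3r f_r=\Delta f .
\end{equation}
Throughout, $n(P)=P/|P|$, and $\nu$ denotes a constant unit vector.

\begin{lemma}[Tangent form]\label{lem:tangent}
Taut motions correspond one to one to smooth solutions of
\begin{equation}\label{eq:theta}
\theta_{tt}=\Delta(a\theta),\qquad |\theta|=1,\qquad a>0,\qquad 0\le x\le1,
\end{equation}
together with $\ddot G=F-e_3$, where $F=(a\theta)|_{x=1}$. They satisfy
\begin{equation}\label{eq:tension}
-\Delta a+|\nabla\theta|^2a=|\theta_t|^2 .
\end{equation}
A taut motion is determined by its initial state and by $F$.
\end{lemma}

\emph{Proof.} The two equations are the $x$-derivative and the mean of \eqref{eq:plant}, and $\theta,G$ determine $X$. The scalar product of \eqref{eq:theta} with $\theta$ is \eqref{eq:tension}.

The force fixes $a=|F|$ and $\theta=n(F)$ at $r=2$. The differences $\delta\theta,\delta a$ of two motions with the same force therefore vanish there, and \eqref{eq:tension} gives $\|\delta a\|_{H^2}\le C\|(\nabla\delta\theta,\delta\theta_t)\|_{L^2}$ on the ball. The same quantity then bounds $\delta\theta_{tt}-\nabla\cdot(a\nabla\delta\theta)$ in $L^2$, and the energy inequality gives uniqueness. \hfill$\square$

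\begin{lemma}[Damping by change of time]\label{lem:damping}
Let $\gamma(s)$ be smooth, let $\epsilon>0$, and let $\theta_{ss}+\gamma\theta_s=\Delta(a\theta)$. Put
\begin{equation}\label{eq:clock}
t(s)=\epsilon\int_0^s\exp\Bigl(-\int_0^{s'}\gamma\Bigr)ds' .
\end{equation}
Then $\theta$ and $a/t'(s)^2$, as functions of $t$, solve the equation in \eqref{eq:theta}, and $\theta_t=\theta_s/\epsilon$ at time zero.
\end{lemma}

\emph{Proof.} Since $t''=-\gamma t'$, we have $\theta_{tt}=(\theta_{ss}+\gamma\theta_s)/t'^2$. \hfill$\square$

For a large constant $\gamma$ and $\sigma=s/\gamma$, the formal limit is
\begin{equation}\label{eq:over}
\theta_\sigma=\Delta(a\theta),\qquad|\theta|=1,\qquad a>0 .
\end{equation}
We call its smooth solutions \emph{overdamped motions}. They are preserved by the scaling $(x,\sigma)\mapsto(\ell x,\ell\sigma)$, and by any smooth change of time with positive derivative, which multiplies $a$ by that derivative.

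No boundary condition is needed at $x=1$, because the force can be read off afterward. We therefore continue the chain to all of $\R^4$ and act on the added part by a smooth radial source $g$, always supported in $x\le5$. The two equations are
\begin{align}
\theta_{ss}+\gamma(s)\theta_s&=\Delta(a\theta)+g,\label{eq:H}\\
\theta_\sigma&=\Delta(a\theta)+g.\label{eq:P}
\end{align}
With $v=\theta_s$ for \eqref{eq:H} and $v=0$ for \eqref{eq:P}, the tension is defined by
\begin{equation}\label{eq:E}
-\Delta a+|\nabla\theta|^2a=|v|^2+\theta\cdot g,\qquad a-1\in\dot H^1(\R^4).
\end{equation}
A \emph{solution} is radial, has $|\theta|=1$ and $\inf a>0$, and $\theta-\nu$ is smooth in time with values in every $H^k(\R^4)$. We write $N_k=\|(\nabla\theta,v)\|_{H^k}$. The next lemma consists of routine energy estimates and is proved in the Appendix.

\begin{lemma}[Well-posedness and estimates]\label{lem:est}
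Let $M\ge1$. Below, $C$ depends only on $k$ and $M$, and is polynomial in $M$.

(a) If $N_5+\|g\|_{H^5}\le M$, then \eqref{eq:E} has a unique solution, with $\inf a>0$ when $g=0$, and for $k\ge3$
\begin{equation}\label{eq:abound}
\|a-1\|_\infty+\|\Delta(a\theta)\|_{H^{k-1}}\le C\bigl(N_k+\|g\|_{H^k}\bigr).
\end{equation}
For two such sets of data,
\begin{equation}\label{eq:alip}
\|a-\ta\|_\infty\le C\bigl(\|\theta-\tth\|_{H^4}+\|v-\tilde v\|_{H^3}+\|g-\tilde g\|_{H^3}\bigr).
\end{equation}

(b) Radial data with $\theta-\nu$ and $v$ in every $H^k$, $|\theta|=1$, $\theta\cdot v=0$ and $\inf a>0$ launch a unique solution of \eqref{eq:H} or \eqref{eq:P}. It can be continued as long as
\begin{equation}\label{eq:M}
N_5+\|g\|_{H^5}+\|1/a\|_\infty\le M .
\end{equation}

(c) Under \eqref{eq:M}, solutions of \eqref{eq:P} satisfy
\begin{equation}\label{eq:parest}
\tfrac{d}{d\sigma}N_k^2+N_k^2\le C\bigl(N_0^2+\|g\|_{H^{k+1}}^2\bigr).
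\end{equation}

(d) Let a solution of \eqref{eq:H} satisfy \eqref{eq:M} on $[0,s_2]$. Let $\gamma\ge0$ be nonincreasing, $\gamma(0)\|\theta_s(0)\|_{H^4}\le M$ and $(1+\gamma)\|g_s\|_{H^3}\le M$. Then $\gamma\|\theta_s\|_{H^4}\le C$ and, for $0\le s_1\le s_2$,
\begin{equation}\label{eq:hypest}
N_k(s_2)\le C\exp\Bigl(C\int_{s_1}^{s_2}\frac{ds}{1+\gamma}\Bigr)\Bigl(N_k(s_1)+\sup_{[s_1,s_2]}\|g\|_{H^k}\Bigr).
\end{equation}

(e) If $\gamma=0$, $g=0$ and $N_{10}\le1$ on an interval, then $\|\partial_s^j(a\theta-\nu)\|_\infty\le CN_{10}$ there for $j\le3$.
\end{lemma}

The stability of the construction comes from the next lemma. Its constant involves no spatial derivative of either motion, so a sharp corner causes no exponential loss.

\begin{lemma}[Comparison]\label{lem:comp}
Let $(\theta,a)$ and $(\tth,\ta)$ be defined on $\R^4\times[0,\sigma_1]$ with the regularity of solutions. Suppose $|\theta|=|\tth|=1$, $a+\ta\ge2c>0$, $\theta=\tth$ at $\sigma=0$, and
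\begin{equation}\label{eq:compeq}
\Delta\int_0^\sigma(a\theta-\ta\tth)\,d\sigma'=\theta-\tth+R .
\end{equation}
Then
\begin{equation}\label{eq:comp}
\sup_\sigma\|\theta-\tth\|_2^3\le\frac3c\,\sup_\sigma\|\theta_\sigma-\tth_\sigma\|_2\int_0^{\sigma_1}\!\!\int\bigl|(a\theta-\ta\tth)\cdot R\bigr|\,dy\,d\sigma .
\end{equation}
\end{lemma}

\emph{Proof.} Call the time integral in \eqref{eq:compeq} $\Psi$. For unit vectors, $(a\theta-\ta\tth)\cdot(\theta-\tth)=\frac12(a+\ta)|\theta-\tth|^2$. Multiply \eqref{eq:compeq} by $\Psi_\sigma$ and integrate by parts, which is legitimate because $\Psi,\Psi_\sigma\in\dot H^1\subset L^4$. This gives
\[
\tfrac12\tfrac{d}{d\sigma}\|\nabla\Psi\|_2^2+c\|\theta-\tth\|_2^2\le\int|\Psi_\sigma\cdot R|\,dy .
\]
Integrate in $\sigma$, and use $\frac{d}{d\sigma}\|f\|_2^3\le3\|f\|_2^2\|f_\sigma\|_2$ with $f=\theta-\tth$. \hfill$\square$

\begin{lemma}[Relaxation]\label{lem:relax}
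There is $\eta>0$ with the following property. Let $(\theta,a)$ be an overdamped motion on $[0,\frac32]\times[0,\sigma_1]$ with
\begin{equation}\label{eq:near}
\|\theta(\cdot,\sigma_1)-\nu\|_{C^8[0,3/2]}\le\eta,\qquad a(0,\sigma_1)=1 .
\end{equation}
Then its restriction to $x\le1$ extends to a solution $(\Theta,A)$ of \eqref{eq:P} on $\R^4\times[0,\infty)$. The source is supported in $\{1\le x\le\frac32,\ \sigma\le\sigma_1+1\}$, the function $A$ has a positive lower bound, and $\|\nabla\Theta(\sigma)\|_{H^k}\to0$ as $\sigma\to\infty$ for every $k$.
\end{lemma}

\emph{Proof.} Let $\chi(x)$ be a cutoff equal to $1$ on $[0,1.2]$ and to $0$ beyond $1.4$. Let $\phi(x,\sigma)\in[0,\sigma_1]$ be smooth, equal to $\sigma$ when $x\le1$ or $\sigma$ is near $\sigma_1$, and so close to $\sigma_1$ for $x\ge1.1$ that $\theta(x,\phi)\cdot\nu>0$ there. For $\sigma\le\sigma_1$ put
\[
\Theta=n\bigl(\nu+\chi\,(\theta(x,\phi)-\nu)\bigr),\qquad A=1+\chi\,(a-1),\qquad g=\Theta_\sigma-\Delta(A\Theta).
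\]
At time $\sigma_1$ the equation $\Delta a=|\nabla\theta|^2a$ reads $a_x=\int_0^1\lambda\,(x|\theta_x|^2a)(\lambda x)\,d\lambda$, so $a-1=O(\eta)$ in $C^8$. Hence $\Theta-\nu$ and $g$ are $O(\eta)$ in $H^6$ at that time. Prolong $g$ smoothly in $\sigma$, keeping this bound and the stated support, and solve \eqref{eq:P} from $\sigma_1$ on. The junction is smooth, since the equation determines all time derivatives.

While $N_5$ is small, \eqref{eq:abound} gives $A\ge\frac12$. Because $\Theta\cdot\nabla\Theta=0$,
\[
\tfrac12\tfrac{d}{d\sigma}\|\Theta-\nu\|_2^2+\int A|\nabla\Theta|^2=\int(\Theta-\nu)\cdot g ,
\]
so the integral of $N_0^2$ from $\sigma_1$ on is $O(\eta^2)$. By \eqref{eq:parest}, $N_5=O(\eta)$, and for small $\eta$ the solution is global. The right side of \eqref{eq:parest} is then integrable for every $k$, so $N_k\to0$. \hfill$\square$

\section{Controller and exact controllability in assignable time}

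\subsection{Main result}

A \emph{straight phase} along $\nu$ is a time interval on which $\theta\equiv\nu$ and $a$ depends on $t$ only. Any positive $a(t)$ then solves \eqref{eq:theta}.

\begin{theorem}[Global exact controllability]\label{thm:main}
Let $T>0$, and let any two states be given. There are a force $F\in C^\infty([0,T];\R^3)$ and a taut motion driven by $F$ whose position and velocity are the first state at $t=0$ and the second at $t=T$. It is the only taut motion with this force and this initial state.
\end{theorem}

\emph{Proof.} We first construct $(\theta,a)$. Proposition \ref{prop:straight} leads from the first state to a straight phase in time at most $T/4$. Apply it also to the second state with its velocity negated, and reverse time. This leads from a straight phase to the second state.

By Proposition \ref{prop:flat}(c), straight phases along any two directions can be joined. The symmetry $(\theta,a)(t)\mapsto(\theta,\Lambda^2a)(\Lambda t)$ makes such a passage as short as we wish. Two pieces that meet in straight phases of the same direction are glued smoothly by interpolating $a(t)$, and a straight phase can be lengthened at will. We thus obtain a solution of \eqref{eq:theta} on $[0,T]$ with the required values of $(\theta,\theta_t)$ at both ends. We arrange that it contains, for each $i=1,2,3$, straight phases along $e_i$, $-e_i$, $e_i$, in this order.

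The values $G(T)$ and $\dot G(T)$ are the required ones exactly when $\bigl(\int_0^TF\,dt,\int_0^TtF\,dt\bigr)$ takes one particular value in $\R^6$. In each of the three phases belonging to $e_i$, add to $a(t)$ a nonnegative multiple of a bump of integral one. This leaves $\theta$ unchanged. If the bumps have centroids $t_1<t_2<t_3$, it adds to the $i$th components of the two integrals an arbitrary nonnegative combination of $(1,t_1)$, $-(1,t_2)$ and $(1,t_3)$. These vectors span $\R^2$ and have a vanishing combination with positive coefficients, so their nonnegative combinations fill $\R^2$. The required value is therefore attained. Lemma \ref{lem:tangent} gives the motion, the force and the uniqueness. \hfill$\square$

\begin{remark}
When the second state is the hanging rest state, the last piece may be taken to be a straight phase along $e_3$ with $a=1$. The force then joins the weight $e_3$ smoothly, and the chain stays at rest after $T$. The minimal time $4$ of the linearized chain comes from fixing the tension at its equilibrium value.
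\end{remark}

\subsection{Flatness of the nonlinear chain}

At the free end, \eqref{eq:plant} gives $X_{tt}(0,t)+e_3=(a\theta)(0,t)$. We call this vector the \emph{output} of the motion. Fix a smooth $\chi_0(t)$ supported in $(0,12)$ and equal to $1$ on $[1,11]$.

\begin{proposition}[Flatness]\label{prop:flat}
(a) There is $\delta_0>0$ such that every $V^0$ with $V^0-\nu\in C_c^\infty(\R)$ and $\|V^0-\nu\|_{H^3}\le\delta_0$ is the output of a smooth solution of \eqref{eq:theta} on $[0,1]\times\R$ with $a\ge\frac14$.

(b) If two smooth solutions with $a\ge\frac14$ have the same output on $[t_1-4,t_2+4]$, they coincide on $[0,1]\times[t_1,t_2]$.

(c) Straight phases along any two directions are joined by a smooth solution.
\end{proposition}

\emph{Proof.} (a) With $p=\theta_t$, $q=\theta_r$ and $b=a_r$, equations \eqref{eq:theta}--\eqref{eq:tension} become an evolution in $r$:
\begin{equation}\label{eq:side}
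\begin{gathered}
\theta_r=q,\qquad a_r=b,\qquad p_r=q_t,\qquad b_r+\tfrac3rb=a|q|^2-|p|^2,\\
q_r+\tfrac3rq=a^{-1}\bigl(p_t-2bq-(a|q|^2-|p|^2)\theta\bigr).
\end{gathered}
\end{equation}
The data at $r=0$ are $\theta=n(V^0)$, $a=|V^0|$, $p=\theta_t$ and $q=b=0$. Replace $3/r$ by $3/(r+\varepsilon)$. The result is a symmetrizable hyperbolic system for $Z=(\theta-\nu,a-1,p,q,b)$, so it has a local smooth solution \cite[Ch.~2]{Majda}. Let $E_k(r)$ be the squared $H^k(\R_t)$ norm of $Z$, with the weight $a$ on $q$ and its derivatives. In $E_k'$ the top-order terms integrate to zero. The two terms containing $3/(r+\varepsilon)$ contribute with a nonpositive sign, because that coefficient commutes with $\partial_t$. The Moser inequalities give
\[
E_k'\le C_kE_k\qquad\text{while }\|Z\|_{W^{1,\infty}}\le\tfrac12,
\]
with $C_k$ independent of $\varepsilon$. Since $E_2(0)\le C\delta_0^2$, for small $\delta_0$ the solution exists on $0\le r\le2$, has $a\ge\frac12$, and is bounded in every $H^k(\R_t)$ uniformly in $\varepsilon$.

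The relation $p=\theta_t$ persists because $(p-\theta_t)_r=0$. Write $\Delta_\varepsilon$ for the modified Laplacian. The function $f=|\theta|^2-1$ solves $f_{tt}=a\Delta_\varepsilon f+2a_rf_r+2f\Delta_\varepsilon a$ with zero Cauchy data at $r=0$, so it vanishes. Thus $V=a\theta$ satisfies $\theta=n(V)$, $\Delta_\varepsilon V=\theta_{tt}$ and $V_r(0,t)=0$. Along a sequence $\varepsilon\to0$, $V$ converges locally uniformly with all its $t$-derivatives. In the limit $V_r=r^{-3}\int_0^r r'^3\theta_{tt}\,dr'$, that is,
\[
V_x(x,t)=\int_0^1\lambda\,\theta_{tt}(\lambda x,t)\,d\lambda .
\]
If all $t$-derivatives of $V$ are $C^j$ in $x$, this formula shows that they are $C^{j+1}$. Hence $V$ is smooth, and $(xV)_{xx}=\theta_{tt}$.

(b) Subtract the two systems \eqref{eq:side}, and integrate the energy density of the difference, with the weight $a$ on $\delta q$, over $t_1-4+2r\le t\le t_2+4-2r$. The singular terms again have the favorable sign. So do the lateral terms, because $2|\delta p\cdot\delta q|\le2(|\delta p|^2+a|\delta q|^2)$. The energy vanishes at $r=0$, and so it vanishes for all $r$.

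(c) For $\nu'$ close to $\nu$ take $V^0=\nu+\chi_0(\nu'-\nu)$. By (b), the solution is $(\nu,1)$ for $t\le-4$ and $(\nu',1)$ for $5\le t\le7$. Finitely many such steps join any two directions. \hfill$\square$

\subsection{From the overdamped chain to the chain with inertia}

\begin{proposition}[Exact straightening]\label{prop:straight}
For every state $(X^0,X^1)$ there is a smooth solution of \eqref{eq:theta}, of arbitrarily short duration, that starts from $(\theta,\theta_t)=(X^0_x,X^1_x)$ and ends in a straight phase.
\end{proposition}

\emph{Proof.} Apply Theorem \ref{thm:spool} below to $X^0_x$, and then Lemma \ref{lem:relax}. We obtain $(\Theta,A,g)$ on $\R^4\times[0,\infty)$ with $\Theta(0)=X^0_x$ and $g=0$ on $x\le1$. Choose $M\ge4$ so that this solution satisfies \eqref{eq:M} with $M/2$ for all $\sigma$, and $\|g_\sigma\|_{H^3}\le M/2$. Extend $X^1_x$ to a smooth compactly supported field $v^0$ orthogonal to $\Theta(0)$.

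Let $\Sigma\ge\sigma_1+1$, $\Gamma\ge1$ and $\epsilon=\Gamma^{-2}$. Let $\gamma$ be smooth and nonincreasing, equal to $\Gamma$ for $s\le\Gamma\Sigma$ and to $0$ for $s\ge\Gamma\Sigma+1$. Solve \eqref{eq:H} with source $g(y,s/\Gamma)$ and data $(\Theta(0),\epsilon v^0)$. For large $\Gamma$ the initial tension is positive by \eqref{eq:alip}.

Fix $\Sigma$, and consider the largest initial part of $[0,\Gamma\Sigma]$ on which \eqref{eq:M} holds. There Lemma \ref{lem:est}(d) bounds $\Gamma\|\theta_s\|_{H^4}$ and every $N_k$ independently of $\Gamma$. In the variable $\sigma=s/\Gamma$, the pairs $(\theta,a)$ and $(\Theta,A)$ satisfy \eqref{eq:compeq} with $R=(\theta_s-\epsilon v^0)/\Gamma$. Since $(a\theta-A\Theta)\cdot\theta_s=A(\theta-\Theta)\cdot\theta_s$, the right side of \eqref{eq:comp} is $O(\Gamma^{-2})$. By interpolation, $\theta-\Theta$ and $\theta_s$ tend to zero in every $H^k$ as $\Gamma\to\infty$, uniformly in time. By \eqref{eq:alip}, $a-A\to0$ uniformly. So for large $\Gamma$ the inequality \eqref{eq:M} stays strict, the solution reaches $s=\Gamma\Sigma$, and
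\[
N_{10}(\Gamma\Sigma)\to\|\nabla\Theta(\Sigma)\|_{H^{10}}\qquad(\Gamma\to\infty).
\]

On $[\Gamma\Sigma,\Gamma\Sigma+13]$ the source vanishes. While \eqref{eq:M} holds, \eqref{eq:hypest} gives $N_{10}\le C'N_{10}(\Gamma\Sigma)$, where $C'$ depends only on $M$. Take $\Sigma$ large and then $\Gamma$ large. Then $N_{10}$ is as small as we like and $a\ge\frac12$, so \eqref{eq:M} does hold on the whole interval.

Put $s'=s-\Gamma\Sigma-1$. For $0\le s'\le12$ the damping is off, and by Lemma \ref{lem:est}(e) the output $V$ is close to $\nu$ in $C^3$. Apply Proposition \ref{prop:flat} to $V^0=\nu+\chi_0(s')(V-\nu)$. The resulting solution agrees with ours for $5\le s'\le7$ and is straight for $s'\ge16$. Switch to it at $s'=6$ and stop at $s'=17$. On $x\le1$ we now have a smooth solution of $\theta_{ss}+\gamma\theta_s=\Delta(a\theta)$ that ends in a straight phase. Lemma \ref{lem:damping} converts it into a solution of \eqref{eq:theta} with the required data. By \eqref{eq:clock} its duration is at most $19\epsilon=19\Gamma^{-2}$. \hfill$\square$

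\section{The spool}\label{sec:spool}

\begin{theorem}[Straightening of the overdamped chain]\label{thm:spool}
For every smooth $\theta^0:[0,1]\to S^2$ there is an overdamped motion on some rectangle $[0,\frac32]\times[0,\sigma_1]$ that starts from $\theta^0$ on $[0,1]$ and satisfies \eqref{eq:near} for some $\nu$.
\end{theorem}

The proof follows Lemmas \ref{lem:profile} and \ref{lem:onto}. We work with the transmitted force $P=xa\theta$, for which \eqref{eq:over} reads, when $x>0$,
\begin{equation}\label{eq:force}
n(P)_\sigma=P_{xx}.
\end{equation}

\subsection{The steady whirl}

Identify $\R^3$ with $\mathbb C\times\R$. The field $U_0(\xi,\varphi)=(W(\xi)e^{i\varphi},1)$ satisfies $n(U_0)_\varphi=U_{0,\xi\xi}$ exactly when
\begin{equation}\label{eq:W}
W''=iW/w,\qquad w=\sqrt{1+|W|^2}.
\end{equation}

\begin{lemma}[Profile]\label{lem:profile}
Equation \eqref{eq:W} has a nowhere vanishing solution on $\R$ which, with all its derivatives, is $O(e^{\xi/2})$ as $\xi\to-\infty$. As $\xi\to+\infty$,
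\begin{equation}\label{eq:spiral}
w/\xi^2\to1/(3\sqrt2),\qquad \xi W'/W\to2+i\sqrt2 .
\end{equation}
Every derivative of $W$ is $O(w)$ on $\R$.
\end{lemma}

\emph{Proof.} The origin is a hyperbolic equilibrium whose exponents have real parts $\pm1/\sqrt2$. Take a nonzero solution on its unstable manifold. Since $|W''|\le1$, it is global and $w\le C(1+\xi^2)$. Since $(|W|^2)''=2|W'|^2$, the function $|W|^2$ is convex, has a positive derivative, and tends to infinity. In particular $q=|W|^2/w^2\to1$.

Write $\sqrt w\,W'/W=\alpha+i\beta$, so that $\alpha>0$. Let a dot denote $\sqrt w\,d/d\xi$. The corresponding independent variable tends to infinity with $\xi$, and
\[
\dot\alpha=\beta^2-(1-\tfrac q2)\alpha^2,\qquad \dot\beta=1-(2-\tfrac q2)\alpha\beta .
\]
For $q=1$ there is a positive equilibrium, $\beta_*^2=\sqrt2/3$, $\alpha_*=\sqrt2\beta_*$. With $\mathcal L=3(\alpha-\alpha_*)^2+4(\beta-\beta_*)^2$ the cross terms cancel:
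\begin{align*}
\dot{\mathcal L}&=-(\alpha+\alpha_*)\bigl[3(\alpha-\alpha_*)^2+6(\beta-\beta_*)^2\bigr]-(1-q)\alpha\bigl[3\alpha(\alpha-\alpha_*)+4\beta(\beta-\beta_*)\bigr]\\
&\le-(\alpha+\alpha_*)\bigl(\mathcal L-2(1-q)\bigr).
\end{align*}
Hence $\mathcal L\to0$. Then $(\sqrt w)'=q\alpha/2\to\alpha_*/2$, which gives \eqref{eq:spiral}. The bounds on higher derivatives follow by differentiating \eqref{eq:W}. \hfill$\square$

\subsection{Solvability of the linearized equation}

The linearization about $U_0$ is
\begin{equation}
LS=S_{\xi\xi}-\partial_\varphi(BS),\qquad B=Dn(U_0)=\frac{I-n(U_0)n(U_0)^T}{w}.
\end{equation}
For $m=0,2$ let $\mathcal S^m$ be the space of $\R^3$-valued trigonometric polynomials in $\varphi$, with coefficients smooth in $\xi$, that satisfy two conditions together with all their derivatives. At $-\infty$ they are $O(e^{\delta\xi})$ for some $\delta>0$. At $+\infty$ they are $O(\xi^{m+\delta})$ for every $\delta>0$.

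\begin{lemma}[No solvability condition]\label{lem:onto}
$L$ maps $\mathcal S^2$ onto $\mathcal S^0$.
\end{lemma}

We use the following consequence of the roughness of exponential dichotomies \cite{Coppel}. Let a continuous matrix $\mathcal A(\zeta)$ converge as $\zeta\to\infty$. Let $\mu$ range over an open interval that contains the real part of no eigenvalue of the limit. Then:
\begin{enumerate}
\item[(i)] the solutions of $z'=\mathcal Az$ that are $O(e^{\mu\zeta})$ form a space $\mathcal Y$ independent of $\mu$;
\item[(ii)] if $f=O(e^{\mu\zeta})$, then $z'=\mathcal Az+f$ has a solution that is $O(e^{\mu\zeta})$;
\item[(iii)] every solution of $z'=-\mathcal A^Tz$ orthogonal to $\mathcal Y$ is $O(e^{-\mu\zeta})$.
\end{enumerate}

\emph{Proof of Lemma \ref{lem:onto}.} Let $\mathcal R(\varphi)$ be the rotation about $e_3$. Let $E_d$ be the space of functions $\mathcal R(\varphi)\hat S(\varphi)$, with $\hat S$ a trigonometric polynomial of degree at most $d$, equipped with the scalar product of $L^2(d\varphi)$. It is invariant under $J=\partial_\varphi$, which is skew. It is also invariant under $B(\xi)$, which is symmetric and nonnegative, because $B(\xi,\varphi)=\mathcal R(\varphi)B(\xi,0)\mathcal R(-\varphi)$. A given $f\in\mathcal S^0$ takes values in some $E_d$, so we have to solve the finite-dimensional system
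\begin{equation}\label{eq:ode}
S''=JB(\xi)S+f .
\end{equation}

At $-\infty$ we have $B=I-e_3e_3^T+O(e^{\xi/2})$. We apply (i)--(iii) to $(S,S')$, with $\zeta=-\xi$ and small $\mu<0$. This gives a space $\mathcal Y_-$ of exponentially decaying homogeneous solutions, and an exponentially decaying solution $S_-$ of \eqref{eq:ode}.

At $+\infty$ let $\psi=\arg W$, and let $O=e^{-\psi J}$, which shifts $\varphi$ by $-\psi$. Put $\zeta=\ln\xi$, $z_1=\xi^{-2}OS$ and $z_2=\xi^{-1}OS'$. Then
\[
\frac{dz_1}{d\zeta}=-(2+\xi\psi'J)z_1+z_2,\qquad
\frac{dz_2}{d\zeta}=J(\xi^2OBO^{-1})z_1-(1+\xi\psi'J)z_2+Of .
\]
The coefficients converge, by \eqref{eq:spiral}, and we apply (i)--(iii) with small $\mu>0$. This gives a space $\mathcal Y_+$ of homogeneous solutions and a solution $S_+$ of \eqref{eq:ode}. All of them satisfy $|S|+\xi|S'|=O(\xi^{2+\mu})$ for every $\mu>0$; for $S_+$ this holds because the solutions obtained for different $\mu$ differ by elements of $\mathcal Y_+$.

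It suffices to show that $\mathcal Y_-+\mathcal Y_+$ contains all homogeneous solutions. Then $S_-+Y_-=S_++Y_+$ for some $Y_\pm\in\mathcal Y_\pm$. This solution belongs to $\mathcal S^2$, its higher derivatives being estimated from \eqref{eq:ode}.

So let $\Phi$ solve the adjoint equation $\Phi''=-BJ\Phi$, and suppose that the constant $\langle\Phi,S'\rangle-\langle\Phi',S\rangle$ vanishes for all $S\in\mathcal Y_\pm$. We must show that $\Phi=0$. By (iii), $\xi\Phi$ and $\xi^2\Phi'$ tend to zero at $+\infty$, while $\Phi$ and $\Phi'$ grow more slowly than any exponential at $-\infty$. There the horizontal Fourier coefficients of $\Phi$ of frequency $l\ne0$ solve $\phi''=-il\phi+O(e^{\xi/4})$, so they decay exponentially. All other coefficients solve $\phi''=O(e^{\xi/4})$. Therefore
\begin{equation}\label{eq:Phileft}
\Phi=\Phi_0(\varphi)+\xi\Phi_1(\varphi)+O(e^{\xi/4}),\qquad\Phi'=\Phi_1+O(e^{\xi/4}),
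\end{equation}
and the horizontal part of $\Phi_1$ does not depend on $\varphi$.

The vertical part is controlled by the invariance of \eqref{eq:force} under changes of time. Let $b(\varphi)$ be a scalar trigonometric polynomial of degree at most $d$, and let $S=\partial_\varphi(bU_0)$. Since $BU_0=0$, we have $BS=b\,\partial_\varphi n(U_0)$, and hence $LS=0$. By \eqref{eq:spiral}, $S\in\mathcal Y_+$. At $-\infty$, $(S,S')$ tends exponentially to $(b_\varphi e_3,0)$. The pairing with $\Phi$ therefore gives $\int b_\varphi\,\Phi_1\cdot e_3\,d\varphi=0$ for all such $b$. Thus $J\Phi_1=0$.

Finally,
\[
\frac{d}{d\xi}\langle\Phi',J\Phi\rangle=-\langle BJ\Phi,J\Phi\rangle\le0 .
\]
The differentiated quantity tends to zero at $+\infty$. By \eqref{eq:Phileft} it tends to $\langle\Phi_1,J\Phi_0\rangle=0$ at $-\infty$. Hence $BJ\Phi=0$, so $\Phi''=0$, and the decay at $+\infty$ gives $\Phi=0$. \hfill$\square$

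\subsection{Winding and unwinding the chain}

\emph{Proof of Theorem \ref{thm:spool}.}

\emph{Step 1: a chain of variable length.} Extend $\theta^0$ smoothly so that it is constant for large $x$. Lemma \ref{lem:est}, with $g=0$, gives an overdamped motion for all $x\ge0$ on a short interval $[0,\sigma_0]$. Scale time so that $a(0,\sigma_0)=1$, and put $\nu=\theta(0,\sigma_0)$. For small $\ell$ the motion $(\theta,a)(\ell x,\ell\sigma)$ satisfies \eqref{eq:near} at its final time. Apply Lemma \ref{lem:relax} and scale back. This prolongs the motion of the piece $[0,\ell]$ to all times. For $\sigma\ge\sigma_0+\ell$ the prolongation is an overdamped motion for all $x\ge0$, and by Sobolev's inequality it converges to $\nu$ in $C^8[0,2]$.

Choose $\sigma_1>\sigma_0+3\ell$ at which this distance is at most $\eta/2$. Choose a smooth $x_0:[0,\sigma_1]\to[\ell/2,2]$, equal to $2$ at both ends and to $\ell/2$ on $[\sigma_0/2,\sigma_0+2\ell]$. We have obtained an overdamped motion on the region $0\le x\le x_0(\sigma)$, smooth up to its boundary, which leads from $\theta^0$ to a nearly straight shape. Call its force $\bar P$, and change time so that $|\bar P(x_0(\sigma),\sigma)|=1$. Let $Q(\sigma)$ be a smooth family of rotations with $Qe_3=\bar P(x_0,\sigma)$. It remains to store the part $x>x_0$ in a whirl with axis $Qe_3$.

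\emph{Step 2: expansion at the corner.} Put
\[
P=Q(\sigma)U(\xi,\varphi,\sigma),\qquad\xi=\frac{x-x_0(\sigma)}{\rho},\qquad\varphi=\frac{\sigma}{\rho^2}.
\]
Then \eqref{eq:force} holds if
\begin{equation}\label{eq:inner}
U_{\xi\xi}=\bigl(\partial_\varphi-\rho\,x_0'\,\partial_\xi+\rho^2(\partial_\sigma+Q^TQ')\bigr)n(U).
\end{equation}
Insert $U=\sum_j\rho^jU_j$ and write $n(U)=\sum_j\rho^jn_j$. For $j\ge1$ we have $n_j=BU_j+n_j^\circ$, where $n_j^\circ$ is a linear combination of terms $D^ln(U_0)[U_{j_1},\dots,U_{j_l}]$ with $1\le j_i<j$. With $n_{-1}=0$, the equation of order $j$ is
\begin{equation}\label{eq:order}
LU_j=f_j:=\partial_\varphi n_j^\circ-x_0'\,\partial_\xi n_{j-1}+(\partial_\sigma+Q^TQ')n_{j-2}.
\end{equation}

For $\xi\le0$, the function $Q^T\bar P(x_0+\rho\xi,\sigma)$ solves \eqref{eq:inner} exactly. Its Taylor series $\sum_j\rho^j\Pi_j$, with $\Pi_j=c_j(\sigma)\xi^j$ and $\Pi_0=e_3$, is therefore a formal solution. Let $\chi$ be a cutoff equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. We claim that the $U_j$ can be chosen so that $U_j-\chi(\xi)\Pi_j$ is a finite sum of elements of $\mathcal S^2$ multiplied by smooth functions of $\sigma$.

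For $j=0$ this is Lemma \ref{lem:profile}. Assume it below order $j$, and consider $f_j-L(\chi\Pi_j)$. It is a finite sum of smooth functions of $\sigma$ times functions of $(\xi,\varphi)$. It is a trigonometric polynomial in $\varphi$, because $|U_0|$ does not depend on $\varphi$. At $+\infty$ it is $O(\xi^\delta)$ with all derivatives, for every $\delta>0$, because $D^ln(U_0)=O(\xi^{-2l})$. At $-\infty$ it decays exponentially, because it would vanish there if $U_0,\dots,U_{j-1}$ were replaced by $\Pi_0,\dots,\Pi_{j-1}$. Taking the functions of $\sigma$ linearly independent, we see that each of their coefficients lies in $\mathcal S^0$. Lemma \ref{lem:onto} proves the claim. No condition on $x_0$ or $Q$ has arisen.

\emph{Step 3: an approximate motion.} Fix $K$, let $U^K=\sum_{j\le K}\rho^jU_j$, and let $\rho$ be small. On $-2\rho^{-1/2}\le\xi\le5/\rho$, the function $U_j$ and its derivatives in $(\xi,\varphi,\sigma)$ are $O(w\rho^{-j/2})$. Hence $|U^K-U_0|\le C\sqrt\rho\,w$. By Taylor's formula and the homogeneity of $n$, $U^K$ satisfies \eqref{eq:inner} up to an error that is $O(\rho^{(K+1)/2})$ with all such derivatives. For $0\le x\le4$ define
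\[
\tilde P=\chi\Bigl(\frac{x-x_0}{\sqrt\rho}\Bigr)\bar P+\Bigl[1-\chi\Bigl(\frac{x-x_0}{\sqrt\rho}\Bigr)\Bigr]QU^K,\qquad\tth=n(\tilde P),\qquad\ta=|\tilde P|/x .
\]
Near $x=0$ this is the motion of Step 1. Where the cutoff varies, $QU^K-\bar P$ is a Taylor remainder plus an exponentially small term, so it is $O(\rho^{(K+1-k)/2})$ in $C^k$.

On $3\le x\le4$ we have $\tth\cdot Qe_3=O(\sqrt\rho)$. There we deform $\tth$ into $Qe_3$ by normalized convex combination, and $\ta$ into $1$. For $x\ge4$ we put $\ta=1$ and $\tth=Q(\lambda(x)\sigma)e_3$, where $\lambda$ is a cutoff equal to $1$ near $x=4$ and to $0$ for $x\ge5$. By a fixed partition of unity, split the defect as
\[
\tth_\sigma-\Delta(\ta\tth)=g+h,\qquad g=0\text{ for }x\le2,\qquad h=0\text{ for }x\ge3 .
\]
Each derivative in $x$ or $\sigma$ costs at most $\rho^{-1}$ or $\rho^{-2}$, respectively. So there are $c,m>0$, \emph{independent of $K$}, such that for $\rho\le\rho_0(K)$ and all $\sigma\in[0,\sigma_1]$
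\begin{equation}\label{eq:approx}
\ta\ge c,\qquad\|\nabla\tth\|_{H^{20}}+\|\tth_\sigma\|_2+\|g\|_{H^{21}}+\|h\|_{H^5}\le\rho^{-m},\qquad\|h\|_{H^3}\le\rho^{K/2-5}.
\end{equation}

\emph{Step 4: the exact motion.} The pair $(\tth,\ta)$ solves \eqref{eq:P}--\eqref{eq:E} with source $g+h$. Let $(\theta,a)$ solve them with source $g$ and the same initial shape. In what follows $m_1,\dots,m_4$ do not depend on $K$; this is where we use that the constants of Lemma \ref{lem:est} are polynomial in $M$. By \eqref{eq:alip} and \eqref{eq:approx} there is $m_1>0$ such that, for large $K$ and small $\rho$, the inequality
\begin{equation}\label{eq:boot}
\|\theta-\tth\|_{H^{20}}\le\rho^{m_1}
\end{equation}
implies $a\ge c/2$. In particular the solution starts, and it continues as long as \eqref{eq:boot} holds. During that time \eqref{eq:M} holds with $M=\rho^{-m-1}$. Then \eqref{eq:abound} and \eqref{eq:parest} give
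\[
N_{20}+\|a\|_\infty+\|\theta_\sigma\|_2\le\rho^{-m_2}.
\]
Lemma \ref{lem:comp}, with $R=\int_0^\sigma h$, gives $\|\theta-\tth\|_2\le\rho^{K/6-m_3}$. Interpolation between $L^2$ and $H^{21}$ yields
\[
\|\theta-\tth\|_{H^{20}}\le\rho^{K/126-m_4}.
\]
For $K$ large this improves \eqref{eq:boot}, which therefore holds on all of $[0,\sigma_1]$.

Since $g=0$ for $x\le2$, the pair $(\theta,a)$ is an overdamped motion on $[0,\frac32]\times[0,\sigma_1]$. At $\sigma=0$ and $\sigma=\sigma_1$ the corner is at $x_0=2$, so on $[0,\frac32]$ the field $\tth$ is that of Step 1. Hence $\theta$ starts from $\theta^0$. As $H^{20}(\R^4)$ controls $C^8[0,\frac32]$, for small $\rho$ it ends within $\eta$ of $\nu$. A constant scaling of time makes $a$ equal to $1$ at the free end at the final time. \hfill$\square$

\section{Conclusions}

A chain held at one end can be moved in $\R^3$ from any smooth state to any other in any time, without going slack and without forming a kink. Neither ingredient responsible for this is visible in the small-angle model. One is that the tension, and with it the wave speed and an effective damping, is at the disposal of the controller. The other is the whirl, which in the limit makes the length of the chain an additional input.

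The result has limits. The force is open loop, and we give no bound on it or on the excursion of the support. The model lets the chain pass through itself, so the theorem says nothing about physical knots. The whirl needs three dimensions: planar shapes are covered, but the motion joining them leaves the plane. Whether the theorem holds for a chain confined to a plane, or for a support confined to a horizontal plane, is not settled here.

\appendix

\section{Proof of Lemma \ref{lem:est}}

We use the Moser inequality \cite[Ch.~2]{Majda}: for $|\alpha|+|\beta|=j$,
\[
\|\partial^\alpha f_1\,\partial^\beta f_2\|_2\le C\bigl(\|f_1\|_\infty\|\nabla^jf_2\|_2+\|f_2\|_\infty\|\nabla^jf_1\|_2\bigr).
\]

(a) Let $q\ge0$ and $f$ belong to $L^1\cap L^\infty(\R^4)$. Since $\dot H^1\subset L^4$, the Lax--Milgram lemma gives a unique solution $b\in\dot H^1$ of $(-\Delta+q)b=f$. The maximum principle gives $|b|\le(-\Delta)^{-1}|f|$. So $b$ vanishes at infinity and, with absolute constants,
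\begin{equation}\label{eq:ell}
\|\nabla b\|_2\le C\|f\|_{4/3},\qquad\|b\|_\infty\le C\|f\|_{L^1\cap L^\infty}.
\end{equation}
Take $q=|\nabla\theta|^2$. The choice $b=a-1$, $f=|v|^2+\theta\cdot g-q$ solves \eqref{eq:E} and bounds $\|a-1\|_\infty$. The choice $b=a-\ta$ gives \eqref{eq:alip}. When $g=0$, the strong maximum principle gives $a>0$, and $a\to1$ at infinity.

By Moser's inequality, $\|\Delta a\|_{H^k}\le C(N_k+\|g\|_{H^k}+\|\nabla a\|_{H^{k-1}})$, the last term being absent for $k=0$. With \eqref{eq:ell}, induction gives $\|\nabla a\|_{H^{k+1}}\le C(N_k+\|g\|_{H^k})$. In particular $\|\nabla a\|_\infty\le C$. For $|\alpha|\le k$ write
\begin{equation}\label{eq:rem}
\partial^\alpha\Delta(a\theta)=\nabla\cdot(a\nabla\partial^\alpha\theta)+R_\alpha,\qquad\|R_\alpha\|_2\le C\bigl(N_k+\|g\|_{H^k}\bigr).
\end{equation}
The bound holds because $R_\alpha$ consists of $\theta\,\partial^\alpha\Delta a$ and of products of derivatives of $\nabla a$ and $\nabla\theta$ of total order $|\alpha|$. This also proves \eqref{eq:abound}.

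(c) Differentiate \eqref{eq:P} and use \eqref{eq:rem}:
\[
\tfrac12\tfrac d{d\sigma}N_k^2+M^{-1}\|\nabla^2\theta\|_{H^k}^2\le C\bigl(N_{k+1}+\|g\|_{H^{k+1}}\bigr)N_k .
\]
Young's inequality and the interpolation $N_k^2\le\varepsilon\|\nabla^2\theta\|_{H^k}^2+C\varepsilon^{-k}N_0^2$, for $0<\varepsilon\le1$, give \eqref{eq:parest}.

(d) The right side of \eqref{eq:H} is bounded by $C$ in $H^4$. Integrate \eqref{eq:H} as a first-order equation for $\theta_s$. Since $\gamma$ is nonincreasing, this gives $\gamma\|\theta_s\|_{H^4}\le C$, and hence $\|\theta_{ss}\|_{H^4}\le C$. Next,
\begin{equation}\label{eq:as}
(-\Delta+|\nabla\theta|^2)a_s=2\theta_s\cdot\theta_{ss}-2a\nabla\theta\cdot\nabla\theta_s+(\theta\cdot g)_s ,
\end{equation}
so \eqref{eq:ell} gives $\|a_s\|_\infty\le C/(1+\gamma)$. The energy $E=\sum_{|\alpha|\le k}\int|\partial^\alpha\theta_s|^2+a|\nabla\partial^\alpha\theta|^2$ is equivalent to $N_k^2$. By \eqref{eq:rem},
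\[
E'\le-2\gamma\|\theta_s\|_{H^k}^2+C\|\theta_s\|_{H^k}\bigl(N_k+\|g\|_{H^k}\bigr)+\frac{CE}{1+\gamma}\le\frac{C}{1+\gamma}\bigl(E+\|g\|_{H^k}^2\bigr).
\]
Gronwall's lemma gives \eqref{eq:hypest}.

(b) We use the standard iteration. Given $\theta^j$, compute $a^j$ from \eqref{eq:E}, and let $\theta^{j+1}$ solve the linear equation
\[
\theta_{ss}+\gamma\theta_s-\nabla\cdot(a^j\nabla\theta)=\nabla a^j\cdot\nabla\theta^j+\theta^j\Delta a^j+g,
\]
or its analogue with $\theta_\sigma$. The estimates of (a) need only a bound on $\|\theta^j\|_\infty$ in place of $|\theta^j|=1$, and they bound the right side in $H^k$. By \eqref{eq:as}, the time derivative of $a^j$ is bounded, so $a^j$ stays positive for a short time. The linear energy estimates then bound the iterates $(\theta^j-\nu,v^j)$ in $H^{k+1}\times H^k$, $k\ge5$, on a common interval. For differences, \eqref{eq:ell} and \eqref{eq:E} give
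\[
\|\delta a\|_4+\|\nabla\delta a\|_{H^1}\le C\|(\delta\theta,\delta v)\|_{H^1\times L^2}.
\]
Hence the iteration contracts in $H^1\times L^2$ on a short interval. The same estimate gives uniqueness, and therefore radial symmetry. The function $f=|\theta|^2-1$ solves
\[
f_{ss}+\gamma f_s=a\Delta f+2\nabla a\cdot\nabla f+2f\Delta a,
\]
or its parabolic analogue, with zero data, so $|\theta|=1$. Under \eqref{eq:M}, the energy inequalities in (c) and (d) are linear in the top norm. They bound every $N_k$ on bounded time intervals, which gives smoothness and continuation.

(e) Differentiate \eqref{eq:H} and \eqref{eq:E} alternately in $s$, and use \eqref{eq:ell} as in (a). By induction on $j\le3$,
\[
\|\partial_s^j(\nabla\theta,\theta_s)\|_{H^{10-j}}+\|\partial_s^j(a-1)\|_\infty+\|\nabla\partial_s^ja\|_{H^{11-j}}\le CN_{10}.
\]
Sobolev's inequality, which also gives $\|\theta-\nu\|_\infty\le CN_2$, completes the proof. \hfill$\square$

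\end{document}
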